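\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A short proof of consistency for the spectral correlation between graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dependence between two brain sub-networks, observed in a group of subjects, can be measured by Spearman's correlation between their spectral radii. Fujita, Takahashi, Balardin, and Sato showed that, for Erd\H{o}s--R\'enyi graphs with random parameters, this statistic consistently estimates Spearman's correlation between the parameters. Their argument recovers the ranks of all the parameters and invokes two limit theorems, one for rank correlations and one for random matrices. We give a simpler proof that needs none of these steps. The statistic is an average of a bounded function of three subjects, so one second moment calculation reduces the problem to comparing two graphs, and vertex degrees settle that comparison. The proof is self-contained and yields slightly more: the required size of the graphs does not depend on the number of subjects.
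\end{abstract}

\section{Introduction}

A functional imaging study typically provides several graphs for each subject, one for each brain sub-network. To ask whether two sub-networks vary together across subjects, one needs a correlation between two samples of graphs. Fujita, Takahashi, Balardin, and Sato (\cite{Fujita}) proposed to regard each graph as the output of a model with a random parameter, and to take the correlation between the parameters as the target. Since the parameters are not observed, they estimate it by Spearman's rank correlation between the spectral radii.

The theoretical support for this method is Proposition~1 of \cite{Fujita}, which states that the estimator is consistent for $k$ pairs of Erd\H{o}s--R\'enyi graphs on $n$ vertices. The proof given there, the only one we know, has three parts. A cited theorem (\cite{Borkowf}) gives the consistency of Spearman's coefficient computed from the parameters. A second cited theorem (\cite{Ding}) gives the convergence of the normalized spectral radius. Finally, the smallest gap between the parameters and a union bound over the sample are used to show that all $2k$ ranks are recovered exactly. The last part makes $n$ depend on $k$.

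Here we work directly with the observed statistic. We write it as an average over triples of subjects and expand its mean squared error. Apart from a term of order $1/k$, what remains involves only three subjects, whatever the value of $k$. The parameters are never ranked, and no estimate has to hold simultaneously over the sample. We use neither of the two cited theorems: the only fact needed about the spectral radius is that it lies between the smallest and the largest degree.

The ingredients are classical. Writing Spearman's coefficient as a sum of products of signs over triples, and bounding the variance of such a sum by counting overlapping indices, are ideas of Hoeffding (\cite{Hoeffding}). The comparison of the spectral radius with the degrees goes back at least to Collatz and Sinogowitz (\cite{Collatz}), and far sharper estimates are available for random graphs (\cite{Furedi}). Related convergence theorems for Spearman's coefficient, including the treatment of ties, are known for the degrees at the two ends of an edge in a single growing graph (\cite{Litvak}; \cite{Hoorn}). Our contribution is to apply Hoeffding's calculation to the spectral radii themselves, which makes rank recovery unnecessary.

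\section{Description of the method}

\subsection{Graph}

All graphs are simple and undirected, with $n\ge 2$ vertices. The spectral radius $\lambda$ of a graph is the largest eigenvalue of its adjacency matrix $\mathbf{A}$. In an Erd\H{o}s--R\'enyi (ER) graph with parameter $p\in[0,1]$, the possible edges are present independently, each with probability $p$.

\begin{lemma}\label{lem:radius}
The spectral radius of an ER graph with parameter $p$ satisfies
\[
\E\Big[\Big(\frac{\lambda}{n-1}-p\Big)^4\Big]\le\frac1n .
\]
\end{lemma}

\begin{proof}
We have $\min_v\deg v\le\lambda\le\max_v\deg v$. The lower bound follows from $\lambda\ge\mathbf{1}^{\top}\mathbf{A}\mathbf{1}/n$, and the upper bound from reading $\mathbf{A}x=\lambda x$ at a coordinate where $|x_v|$ is largest. Hence, with $s=n-1$,
\[
(\lambda-sp)^4\le\sum_v(\deg v-sp)^4 .
\]
Each $\deg v-sp$ is a sum of $s$ independent centered variables whose second and fourth moments are at most $1/4$. Its fourth moment is therefore at most $s/4+3s(s-1)/16\le s^2/4$. Summing over $v$ and dividing by $s^4$ gives the bound $n/(4s^2)\le 1/n$.
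\end{proof}

\subsection{Correlation between graphs}

Let $(\Theta^1,\Theta^2)$ be a random point of $[0,1]^2$, with joint distribution function $F$ on $\mathbb{R}^2$ and marginals $F_1$ and $F_2$. In \cite{Fujita}, $F$ is assumed to be differentiable in each coordinate. This implies that $F_1=F(\cdot,1)$ and $F_2=F(1,\cdot)$ are continuous, which is all we shall assume. The variables $U=F_1(\Theta^1)$ and $V=F_2(\Theta^2)$ are then uniform on $[0,1]$, and the target is their correlation
\begin{equation}\label{eq:rho}
\rho=12\,\E[F_1(\Theta^1)F_2(\Theta^2)]-3=1-6\,\E[(U-V)^2]\in[-1,1].
\end{equation}

Subject $i=1,2,\ldots$ has a copy $\Theta_i=(\Theta_i^1,\Theta_i^2)$ of $(\Theta^1,\Theta^2)$ and two graphs $G_i^1,G_i^2$ on $n$ vertices. Given $\Theta_i^l$, the graph $G_i^l$ is ER with parameter $\Theta_i^l$ ($l=1,2$). The triples $(\Theta_i,G_i^1,G_i^2)$ are independent and identically distributed. This includes the setting of \cite{Fujita}, where all the graphs are independent given the parameters. We write $\lambda_i=(\lambda_i^1,\lambda_i^2)$ for the two spectral radii of subject $i$.

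\subsubsection{Consistency of the estimator}

Suppose that the first $k\ge2$ subjects are observed. The rank of $\lambda_i^l$ among $\lambda_1^l,\ldots,\lambda_k^l$ is
\[
R_i^l=\frac{k+1}{2}+\frac12\sum_{j=1}^k\sgn(\lambda_i^l-\lambda_j^l),
\]
where $\sgn 0=0$. Thus tied values receive their average rank, as usual; Section~\ref{sec:ties} shows that the convention does not matter. With $d_i=R_i^1-R_i^2$, the estimator is
\[
\hat\rho=1-\frac{6}{k^3-k}\sum_{i=1}^k d_i^2 .
\]

\begin{prop}\label{prop:main}
Let $F_1$ and $F_2$ be continuous. For all $\epsilon,\delta>0$ there are integers $k_0$ and $n_0$ such that, whenever $k>k_0$ and $n>n_0$,
\[
\Prob\Big(\big|\hat\rho-12\,\E[F_1(\Theta^1)F_2(\Theta^2)]+3\big|\le\epsilon\Big)>1-\delta .
\]
\end{prop}

Proposition~1 of \cite{Fujita} follows by taking $n_0(k)=n_0$ for every $k$.

\begin{proof}
For $x,y,z\in\mathbb{R}^2$, put
\begin{align*}
D(x,y)&=\tfrac12\big[\sgn(x^1-y^1)-\sgn(x^2-y^2)\big]\in[-1,1],\\
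h(x,y,z)&=1-6\,D(x,y)D(x,z)\in[-5,7].
\end{align*}
Let $h_{ijm}=h(\lambda_i,\lambda_j,\lambda_m)$ and $b_n=\E[h_{123}]-\rho$, a number that does not depend on $k$. By Chebyshev's inequality, the proposition follows from
\begin{equation}\label{eq:mse}
\E[(\hat\rho-\rho)^2]\le b_n^2+\frac{960}{k}
\end{equation}
and
\begin{equation}\label{eq:bias}
\lim_{n\to\infty}b_n=0 .
\end{equation}

We begin with \eqref{eq:mse}. Since $d_i=\sum_jD(\lambda_i,\lambda_j)$ and $D(\lambda_i,\lambda_i)=0$, expanding $d_i^2$ shows that $\hat\rho$ is exactly the average of $h_{ijm}$ over the $k^3-k$ triples $(i,j,m)$ whose entries are not all equal. Hence $\E[(\hat\rho-\rho)^2]$ is the average of the terms
\[
\E\big[(h_{ijm}-\rho)(h_{i'j'm'}-\rho)\big].
\]
If the six indices are distinct, the term equals $b_n^2$ by independence. Such terms make up a proportion at least $k(k-1)\cdots(k-5)/k^6\ge1-15/k$ of the total. Every other term is at most $8^2$. As $15\cdot8^2=960$, we obtain \eqref{eq:mse}.

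We turn to \eqref{eq:bias}. Given $\Theta_1$, the variables $D(\Theta_1,\Theta_2)$ and $D(\Theta_1,\Theta_3)$ are independent, each with mean $F_1(\Theta_1^1)-F_2(\Theta_1^2)$. By \eqref{eq:rho},
\[
\E[h(\Theta_1,\Theta_2,\Theta_3)]=\rho .
\]
Let $q_n^l$ be the probability that $\sgn(\lambda_1^l-\lambda_2^l)\ne\sgn(\Theta_1^l-\Theta_2^l)$. The function $h$ is built from four signs, and changing one of them changes $h$ by at most $6$. Therefore $|b_n|\le12(q_n^1+q_n^2)$.

The signs of $\lambda_1^l-\lambda_2^l$ and $\Theta_1^l-\Theta_2^l$ agree if $|\Theta_1^l-\Theta_2^l|>2t$ and $|\lambda_i^l/(n-1)-\Theta_i^l|\le t$ for $i=1,2$. Take $t=n^{-1/5}$. Lemma~\ref{lem:radius}, applied conditionally on $\Theta_i^l$, and Markov's inequality give
\begin{equation}\label{eq:q}
q_n^l\le\Prob\big(|\Theta_1^l-\Theta_2^l|\le2n^{-1/5}\big)+2n^{-1/5}.
\end{equation}
The right side tends to $\Prob(\Theta_1^l=\Theta_2^l)$, which is zero because $F_l$ is continuous. This proves \eqref{eq:bias}.
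\end{proof}

\subsubsection{Other conventions for ties}\label{sec:ties}

The spectral radius is a discrete variable, so ties can occur, and \cite{Fujita} does not fix a rule for them. We check that Proposition~\ref{prop:main} holds for any rule that gives each value a rank between the first and last positions occupied by its group of tied values.

Let $N_i^l$ be the number of $j\ne i$ with $\lambda_j^l=\lambda_i^l$. Almost surely a tie is a disagreement of signs, so $\E[N_i^l]\le(k-1)q_n^l$. Another rule moves $R_i^l$ by at most $N_i^l/2$, and hence moves $d_i^2$ by at most $(k-1)(N_i^1+N_i^2)$. The expected absolute change in $\hat\rho$ is thus at most $6(q_n^1+q_n^2)$, which tends to zero uniformly in $k$.

Statistical software often reports instead the Pearson correlation $r$ of the average ranks. It satisfies
\[
\hat\rho=1-\frac{w_1+w_2}{2}+r\sqrt{w_1w_2},
\qquad
w_l=\frac{12}{k^3-k}\sum_{i=1}^k\Big(R_i^l-\frac{k+1}{2}\Big)^2 .
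\]
Breaking the ties turns $w_l$ into $1$ and moves its $i$th square by at most $(k-1)N_i^l/2$, so $\E|w_l-1|\le6q_n^l$. Hence, as $n\to\infty$ and uniformly in $k$, the coefficient $r$ is defined with probability tending to one, and $r-\hat\rho\to0$ in probability. The proposition therefore holds for $r$ as well.

\section{Final remarks}

Inequality \eqref{eq:mse} separates the roles of the number of subjects and the size of the graphs, so the two may grow at arbitrary relative rates. One can take $k_0=\lceil1920/(\epsilon^2\delta)\rceil$ for every $F$, and any $n_0$ beyond which $b_n^2\le\epsilon^2\delta/2$. If both marginals have densities bounded by $M$, then \eqref{eq:q} gives $|b_n|\le48(2M+1)n^{-1/5}$. The constants and the exponent were chosen to keep the proof short, and are not meant for planning sample sizes.

The ER model enters the proof only through \eqref{eq:q}. The same argument applies to any model with a continuously distributed real parameter, and to any feature of the graph, provided that the feature orders two independent graphs as their parameters are ordered with probability tending to one. We have not verified this condition for the other four models that are studied by simulation in \cite{Fujita}.

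\begin{thebibliography}{9}

\bibitem{Borkowf}
Craig~B. Borkowf.
\newblock Computing the nonnull asymptotic variance and the asymptotic relative efficiency of Spearman's rank correlation.
\newblock {\em Computational Statistics \& Data Analysis}, 39(3):271--286, 2002.

\bibitem{Collatz}
Lothar Collatz and Ulrich Sinogowitz.
\newblock Spektren endlicher Grafen.
\newblock {\em Abhandlungen aus dem Mathematischen Seminar der Universit\"at Hamburg}, 21:63--77, 1957.

\bibitem{Ding}
Xue Ding and Tiefeng Jiang.
\newblock Spectral distributions of adjacency and Laplacian matrices of random graphs.
\newblock {\em The Annals of Applied Probability}, 20(6):2086--2117, 2010.

\bibitem{Fujita}
Andr\'e Fujita, Daniel~Yasumasa Takahashi, Joana~Bisol Balardin, and Jo\~ao~Ricardo Sato.
\newblock Correlation between graphs with an application to brain networks analysis.
\newblock arXiv:1512.06830, 2015.
\newblock A later version, with M.~C. Vidal, appeared in {\em Computational Statistics \& Data Analysis} in 2017; our comments refer to the arXiv version.

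\bibitem{Furedi}
Zolt\'an F\"uredi and J\'anos Koml\'os.
\newblock The eigenvalues of random symmetric matrices.
\newblock {\em Combinatorica}, 1(3):233--241, 1981.

\bibitem{Hoeffding}
Wassily Hoeffding.
\newblock A class of statistics with asymptotically normal distribution.
\newblock {\em The Annals of Mathematical Statistics}, 19(3):293--325, 1948.

\bibitem{Litvak}
Nelly Litvak and Remco van~der Hofstad.
\newblock Degree-degree correlations in random graphs with heavy-tailed degrees.
\newblock arXiv:1202.3071, 2012.

\bibitem{Hoorn}
Pim van~der Hoorn and Nelly Litvak.
\newblock Convergence of rank based degree-degree correlations in random directed networks.
\newblock arXiv:1407.7662, 2014.

\end{thebibliography}

\end{document}
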